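# On the Rigidity of Stable Positional Encodings for Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The positional encoding SPE of Huang et al. achieves stability by feeding a network with spectral filters of the Laplacian instead of individual eigenvectors. We ask whether this design is forced. Consider a layer that sums an arbitrary function over all $k$-element sets of eigenpairs of a symmetric $n\times n$ matrix. We prove that for $k\le n-2$, the continuous layers of this kind are exactly the uniform limits of SPEs whose readout is a polynomial of degree at most $k$. The range is sharp: at $k=n-1$, any smooth sign-invariant function of an eigenvector can be used stably. The case $k=1$ follows from Gleason's theorem, and our result extends that theorem to every order. We also prove a dimension-free approximate version, which allows truncation and arbitrary dependence on the spectrum. Finally, we exhibit $n$-node graphs that a hard partition of eigenspaces separates at order $1$, while every stable layer needs order $\Omega(n)$.

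## 1 Introduction

Laplacian eigenvectors are a standard source of positional information for graph networks. They are discontinuous functions of the graph, since two eigenvectors can rotate freely when their eigenvalues meet (Wang et al., 2022). SignNet and BasisNet (Lim et al., 2023) apply a network to each eigenvector or eigenspace, and in general they inherit this defect. Huang et al. (2024) attribute the problem to the *hard partition* of the spectrum. Their encoding SPE uses a *soft partition*: it first forms the matrices $V\operatorname{diag}(\phi_\ell(\lambda))V^\top$ and only then applies a network.

Their theorem shows that a soft partition suffices for stability. It leaves open what else would work. The network inside SignNet is a universal approximator, so one might hope to train it into a stable encoding that is still nonlinear in each spectral projector. Failing that, one might let eigenvectors interact in pairs or triples, so that the layer can notice a collision and compensate for it. We therefore ask:

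> *Which encodings that process $k$ eigenpairs at a time are stable?*

Unless a single term sees all but one of the eigenpairs, the answer is the same for every $k$: such an encoding is already a polynomial SPE, up to uniform limits. The network's nonlinearity in the eigenvalues survives, but its degree in the projectors is at most $k$.

**Main contributions.**

- We characterize the continuous encodings of order $k$ for all $k\le n-2$ (Theorem 3.1), and show that the characterization fails at $k=n-1$ (Proposition 3.1). The main step is an extension theorem for functions on orthonormal frames (Theorem 3.2).
- We prove that a Lipschitz encoding of order $k$ stays close to a degree-$k$ SPE even if its terms may depend on the whole spectrum (Theorem 3.3). The constant is absolute.
- We show that stability can raise the order needed to separate two graphs from $1$ to $\Omega(n)$ (Proposition 3.3).

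## 2 Preliminaries

**Notation.** Let $\mathcal L$ be the set of real symmetric $n\times n$ matrices with spectrum in $[0,2]$. It contains every normalized Laplacian $I-D^{-1/2}AD^{-1/2}$. We write $L=\sum_i\lambda_iP_i$, where $P_i=v_iv_i^\top$ and $V=(v_1,\dots,v_n)\in O(n)$. An *eigenpair* is $x_i=(\lambda_i,P_i)$, and $x_J=\{x_i:i\in J\}$. A *$k$-frame* is an orthonormal $k$-tuple of vectors. Encodings are scalar unless stated otherwise; vector outputs are treated coordinatewise.

**Stability.** Huang et al. call an encoding stable if it is Hölder continuous in $L$ after an optimal matching of the nodes. This implies permutation equivariance. It also implies continuity, because an optimal matching between $L$ and a sufficiently close matrix is an automorphism of $L$. Our characterization assumes only continuity.

**Polynomial SPE.** A *degree-$k$ SPE* is a function
$$
\rho\big(\phi_1(L),\dots,\phi_m(L)\big),\qquad \phi_\ell(L)=\sum_i\phi_\ell(\lambda_i)P_i,
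$$
where the $\phi_\ell:[0,2]\to\mathbb R$ are Lipschitz and $\rho$ is a polynomial of degree at most $k$ in the matrix entries. This is SPE with all eigenpairs and elementwise filters. When the target is permutation equivariant, averaging makes $\rho$ equivariant too.

## 3 Stability Forces a Soft Partition

We first define the order of an encoding and state the characterization. We then treat its sharpness, its approximate form, and its cost in expressive power. Proofs are in Appendix A.

### 3.1 Encodings of bounded order

**Definition 3.1 (Order).** A function $F:\mathcal L\to\mathbb R$ has *order at most $k$* if there is a function $\psi$ such that
$$
F(L)=\sum_{J\subseteq[n],\ |J|=k}\psi(x_J)\tag{1}
$$
for every $L$ with distinct eigenvalues.

No regularity is required of $\psi$, and repeated eigenvalues may be handled in any way. Terms with fewer than $k$ eigenpairs can be absorbed into $\psi$. The sum-pooled layers of SignNet and BasisNet have order $1$, with any side information held fixed. Sum-pooled unnormalized attention between eigenpairs has order $2$. In general, (1) is $k$-ary Janossy pooling (Murphy et al., 2019) applied to eigenpairs.

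### 3.2 The characterization

**Theorem 3.1 (Rigidity).** *Let $1\le k\le n-2$. For $F:\mathcal L\to\mathbb R$, the following are equivalent.*

*(a) $F$ is continuous and has order at most $k$.*

*(b) There is a continuous map $T$ from $[0,2]^k$ to the $k$-linear forms on symmetric matrices such that*
$$
F(L)=\sum_{i_1,\dots,i_k=1}^nT(\lambda_{i_1},\dots,\lambda_{i_k})[P_{i_1},\dots,P_{i_k}].\tag{2}
$$

*(c) $F$ is a uniform limit of degree-$k$ SPEs.*

For example, the equivariant linear maps from symmetric matrices to vectors are spanned by the diagonal, the row sums, the trace and the total sum. So for $n\ge3$, every stable node encoding of order $1$ has, in each channel, the form
$$
\operatorname{diag}\phi_1(L)+\phi_2(L)\mathbf 1+\big(\operatorname{tr}\phi_3(L)+\mathbf 1^\top\phi_4(L)\mathbf 1\big)\mathbf 1
$$
with continuous filters $\phi_\ell$.

Gleason's theorem shows that the top-order part of $F$ is quadratic in each eigenvector separately. The difficulty is that this part is defined only on mutually orthogonal vectors. Its arguments cannot be varied independently, so polarization is unavailable. The next theorem resolves this.

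**Theorem 3.2 (Extension from frames).** *Let $n\ge k+2$, and let $B$ be a continuous function on $k$-frames in $\mathbb R^n$. Suppose that, whenever $k-1$ of the vectors are fixed, $B$ is the restriction of a quadratic form in the remaining one. Then*
$$B(v_1,\dots,v_k)=T[v_1v_1^\top,\dots,v_kv_k^\top]$$
*for some $k$-linear form $T$.*

The proof of Theorem 3.1 also gives a statement that does not mention encodings.

**Corollary 3.1 (Polynomial Gleason theorem).** *Let $k\le n-2$, and let $F:\mathcal L\to\mathbb R$ be continuous. If $\lambda\mapsto F(V\operatorname{diag}(\lambda)V^\top)$ is a polynomial of degree at most $k$ for every $V$, then $F$ is a polynomial of degree at most $k$ in the entries of $L$.*

The range of $k$ in Theorem 3.1 and Corollary 3.1 cannot be enlarged.

**Proposition 3.1 (Sharpness).** *Let $n\ge3$, and let $g$ be an even $C^1$ function on the unit sphere. Then*
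$$
F_g(L)=\sum_i g(v_i)\prod_{j\ne i}(\lambda_i-\lambda_j)
$$
*is Lipschitz on $\mathcal L$, has order at most $n-1$, and satisfies $F_g(vv^\top)=g(v)$. If $g$ is not a polynomial, then $F_g$ does not have the form (2) for any $k$.*

Theorem 3.1 is coordinate-free, so $\mathbb R^n$ may be replaced by the orthogonal complement of the trivial eigenvector. The stability proof of Huang et al. works on such a domain, with no sign constraints on the entries. For analytic networks, it is enough to make an assumption about actual graphs.

**Proposition 3.2 (Graph Laplacians suffice).** *Fix positive degrees $d_1,\dots,d_N$. Let $w$ be the unit vector proportional to $(\sqrt{d_u})_u$, and let $k\le N-3$. Let $\psi$ be a symmetric continuous function of $k$ eigenpairs that is real-analytic in the eigenvalues.*

*Suppose that the sum (1) over the eigenpairs in $w^\perp$ is independent of the eigenbasis, for every graph with these degrees, nonnegative weights and possibly loops. Then the sum has the form (2) on $w^\perp$.*

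### 3.3 Approximate rigidity with access to the whole spectrum

In Definition 3.1, each term sees only its own eigenvalues. This excludes keeping the first few eigenvectors, using a different network for each index, and weighting an eigenvector by its distance to the rest of the spectrum. The next result allows all three.

**Theorem 3.3 (Approximate rigidity).** *Let $s\ge22(k+1)^2$ and $n=bs$ with $b\ge2$. Fix distinct eigenvalues that split into $b$ groups of size $s$, each of diameter at most $\delta$. Let $F$ be $K$-Lipschitz in the Frobenius norm on the matrices with this spectrum. Suppose that*
$$
F(V\operatorname{diag}(\lambda)V^\top)=\sum_{|J|=k}f_J\big((v_i)_{i\in J}\big)
$$
*for arbitrary square-integrable functions $f_J$. Then there is a degree-$k$ SPE $G$ such that, for Haar-distributed $V$,*
$$
\mathbb E\,|F-G|^2\le5K^2\delta^2 .
$$

For evenly spaced eigenvalues in $[0,2]$ and $s=22(k+1)^2$, the root-mean-square error is $O(Kk^2/n)$. The $K$-Lipschitz encoding $KL_{11}$ has standard deviation of order $K/\sqrt n$. For fixed $k$, the error is therefore smaller than the possible signal by a factor of order $\sqrt n$.

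### 3.4 The price of stability

**Proposition 3.3 (Order $1$ versus linear order).** *There is $c>0$ such that, for infinitely many $n$, there are unweighted $n$-node graphs $G,G'$ with the following properties.*

*(i) They are separated by a hard-partition encoding $\sum_\theta\psi(\theta,\Pi_\theta)$, where $\theta$ runs over the distinct eigenvalues, $\Pi_\theta$ is the eigenspace projector, and $\psi$ is Lipschitz and permutation invariant. This encoding has order $1$.*

*(ii) Every continuous permutation equivariant node encoding on $\mathcal L$ of order at most $cn$ gives $G$ and $G'$ the same multiset of node features.*

Neither part restricts the cost of computing $\psi$. There is no conflict with the universality of SPE, since a non-polynomial readout can have order $n$.

## 4 Related Works

**Stable spectral encodings.** Wang et al. (2022) and Huang et al. (2024) construct stable encodings and explain why earlier architectures can be unstable. Zhou et al. (2026) ask for the representational limit of eigenvector methods under stability, and respond with a construction based on smooth masks. These works give sufficient conditions, whereas Theorem 3.1 is a converse. Dym et al. (2024) prove a different necessity result, the impossibility of continuous canonicalization for several group actions.

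**Expressive power.** Zhang et al. (2024) and Gai et al. (2025) determine the power of specified spectral invariant architectures. Flora et al. (2026) study truncation, and Hordan et al. (2026) study graphs with simple spectrum. In Proposition 3.3 the function $\psi$ is unrestricted, and the limitation is derived from continuity. The hard instances come from Cai et al. (1992).

**Gleason-type theorems.** The case $k=1$ of Theorem 3.1 is a direct consequence of Gleason (1957). The closest multivariate results we know are those of Rudolph and Wright (1998) and Wallach (2002). They concern functions defined on *all* tuples of projections or vectors, so the extension problem of Theorem 3.2 does not arise. The vanishing differences in our proof are analogous to the sum rules of Sorkin (1994). Expressions of the form (2) are finite-dimensional analogues of multiple operator integrals (Peller, 2006).

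**Orthogonal frames.** Casabella and Sammartano (2026) show that the ideal of $k$ pairwise orthogonal vectors in $\mathbb C^n$ is prime exactly when $n$ is at least a threshold $2k-\sqrt{8k}+O(1)$, and that the variety is then normal. Theorem 3.2 holds down to $n=k+2$. There, for large $k$, the ideal is neither prime nor a complete intersection. Our proof instead uses the resolutions of Sam, Snowden and Weyman (2013); see also Enright and Willenbring (2004).

## 5 Conclusion

Among layers that pool at most $n-2$ eigenpairs at a time, the soft partition is the only route to stability, and the order of the layer bounds the degree of its readout. Our results concern the pooled layer itself. They do not exclude a discontinuous layer whose discontinuity is cancelled by a later nonlinear network. For truncation by index we have only the average-case Theorem 3.3, and we do not know the smallest group size $s$ for which it holds.

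## A Deferred Proofs

**Basic conventions.** For a partition $\mu$, we write $\mu_i$ for its row lengths, $\mu'_j$ for its column lengths, and $|\mu|$ for its size. The irreducible representations $[\mu]$ of $O(n)$ are the spaces of traceless tensors of shape $\mu$, where $\mu'_1+\mu'_2\le n$. We call $\mu$ a *type*. The algebraic results that we quote, and Gleason's theorem, are stated in Section A.7.

### A.1 Proof of Theorem 3.1 and Corollary 3.1

For mutually orthogonal eigenpairs $x_1,\dots,x_j$, put
$$
B_j(x_1,\dots,x_j)=\sum_{J\subseteq[j]}(-1)^{j-|J|}F\Big(\sum_{i\in J}\lambda_iP_i\Big).
$$
This function is symmetric, and it vanishes if some $\lambda_i=0$. Möbius inversion gives
$$
F(L)=\sum_{J\subseteq[n]}B_{|J|}(x_J).\tag{3}
$$

**Step 1: a continuous $F$ has order at most $k$ if and only if $B_j=0$ for all $j>k$.** One direction follows from (3). For the other, fix $V$ and take a finite difference of $F$ in each of $j>k$ eigenvalue coordinates. For generic endpoints, all $2^j$ matrices involved have distinct eigenvalues. Every term of (1) misses one of the $j$ coordinates, so the mixed difference is zero. By continuity it is zero for all endpoints, and $B_j$ is such a difference.

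**Step 2: (b)$\Rightarrow$(c)$\Rightarrow$(a).** By multilinearity, (2) does not depend on the eigenbasis. Approximate $T$ uniformly by polynomials. A monomial $t_1^{a_1}\cdots t_k^{a_k}T_0$ contributes $T_0[L^{a_1},\dots,L^{a_k}]$, which gives (c). A degree-$k$ SPE is continuous, and expanding it shows that it has order at most $k$. The criterion of Step 1 passes to uniform limits, which gives (a).

**Step 3: (a)$\Rightarrow$(b).** We use induction on $k$; continuous functions of order $0$ are constant. Fix $x_2,\dots,x_k$ and $t\in[0,2]$. Let $W=\{v_2,\dots,v_k\}^\perp$, with projector $P_W$ and any orthonormal basis $(u_a)$. By (3) and Step 1,
$$
\sum_{J\subseteq\{2,\dots,k\}}(-1)^{k-1-|J|}F\Big(tP_W+\sum_{i\in J}\lambda_iP_i\Big)
=B_{k-1}(x_2,\dots,x_k)+\sum_aB_k\big((t,u_au_a^\top),x_2,\dots,x_k\big).
$$
Indeed, only the terms of (3) that contain all of $x_2,\dots,x_k$ survive the alternating sum.

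The left side does not depend on the basis $(u_a)$, and $\dim W=n-k+1\ge3$. By Proposition A.1, $B_k$ is quadratic in its first vector. By symmetry, it is quadratic in each vector.

Fix a linear right inverse of the map that restricts $k$-linear forms to frames, defined on the image of that map. Theorem 3.2 then gives a continuous $T$ with
$$
B_k(x_1,\dots,x_k)=k!\,T(\lambda_1,\dots,\lambda_k)[P_1,\dots,P_k].
$$
Let $\tilde F$ be given by (2) with this $T$. By Step 2, it is continuous and has order at most $k$.

To compute its top difference $\tilde B_k(x_1,\dots,x_k)$, note that only the terms in which $(i_1,\dots,i_k)$ is a permutation of $[k]$ contribute. These terms sum to $B_k$, which vanishes when any $\lambda_i=0$. Hence $\tilde B_k=B_k$, and $F-\tilde F$ has order at most $k-1$. Apply the induction hypothesis to it. A $(k-1)$-linear expression of the form (2) becomes $k$-linear on inserting the factor $\operatorname{tr}(P_{i_k})/n$. This proves (b).

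**The corollary.** Here $B_j=0$ for $j>k$, since a difference in $j$ distinct coordinates kills polynomials of degree at most $k$. At each stage of Step 3, the top difference is a polynomial of degree at most $k$ in the eigenvalues, and hence so is $T$. By Step 2, the subtracted function is a polynomial of degree at most $k$ in $L$. The remainder therefore satisfies the hypothesis again, and the last remainder is constant. ∎

### A.2 Proof of Theorem 3.2

We work over $\mathbb C$ and take real parts at the end. Let $\mathcal A$ be the polynomial ring in the coordinates of $v_1,\dots,v_k\in\mathbb C^n$, with its $\mathbb Z^k$-grading. A subscript $\mathbf 2$ denotes multidegree $(2,\dots,2)$. Put
$$q_{ij}=v_i^\top v_j,\qquad q_i=q_{ii},\qquad q_J=\prod_{j\in J}q_j .$$
The $q_{ij}$ with $i\le j$ generate a polynomial ring $S$. Let
$$R=S/(q_{ij}:i<j)=\mathbb C[q_1,\dots,q_k].$$
Let $\mathcal K=\mathcal K^{n,k}$ be the graded Koszul complex of $\mathcal A$ on the $q_{ij}$ with $i<j$. Its homology is $H_p=\operatorname{Tor}^S_p(\mathcal A,R)$.

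For $J\subseteq[k]$, let $\mathcal Q^J$ be the space of $O(n)$-finite continuous functions on real $k$-frames that are even in every vector and quadratic in each $v_i$ with $i\notin J$.

**Claim.** *If $n\ge k+2$, then $(H_p)_{\mathbf 2}=0$ for $p>0$, and evaluation on frames is an isomorphism $(H_0)_{\mathbf 2}\to\mathcal Q^\emptyset$.*

The claim implies the theorem. The continuous separately quadratic functions form a closed $O(n)$-invariant space, in which $\mathcal Q^\emptyset$ is dense by the Peter–Weyl theorem. By the claim, $\mathcal Q^\emptyset$ is finite-dimensional, so it is the whole space. The elements of $\mathcal A_{\mathbf 2}$ are exactly the functions $T[v_1v_1^\top,\dots,v_kv_k^\top]$.

We prove the claim by induction on $k$, with $n-k$ fixed. It is clear for $k\le1$, so let $k\ge2$.

**Step 1: localization.** We show that for nonempty $J$,
$$
H_p[q_J^{-1}]_{\mathbf 2}=0\quad(p>0),\qquad H_0[q_J^{-1}]_{\mathbf 2}\cong\mathcal Q^J\ \text{ by evaluation}.\tag{4}
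$$

Let $r=|J|$, and work on the open set $q_J\ne0$. Where the $q_{ij}$ with $i<j$ in $J$ vanish, the vectors $(v_j)_{j\in J}$ are linearly independent. So these equations have independent differentials there, and form a regular sequence. On their zero set, each remaining vector is uniquely
$$
v_l=w_l+\sum_{j\in J}\frac{q_{lj}}{q_j}\,v_j,\qquad w_l\perp v_j\ \text{ for all } j\in J.
$$
The $q_{lj}$ are thus free coordinates, and they extend the regular sequence. Modulo this sequence, the remaining equations are $w_l^\top w_{l'}=0$ for $l\ne l'$.

A function of degree $2$ in each $v_j$, $j\in J$, is the same as an even function on the locus $q_j=1$. The complex $r$-frames form the homogeneous space $O(n)/O(n-r)$. We therefore obtain a quasi-isomorphism
$$
\mathcal K[q_J^{-1}]_{\mathbf 2}\simeq\operatorname{Ind}_{O(1)^r\times O(n-r)}^{O(n)}\ \mathcal K^{n-r,k-r}_{\mathbf 2},
$$
with $O(1)^r$ acting trivially. Algebraic induction from a reductive subgroup is exact, and it agrees with the finite vectors of induction for the compact groups. The induction hypothesis now gives (4).

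**Step 2: only small types occur.** Call $\mu$ *small* if $|\mu|-\mu_1\le2k-2$. By Proposition A.2, a type in $\mathcal K_{\mathbf 2}$ has at most $k$ rows and at most $2k$ boxes. It is small because $\mu_1\ge|\mu|/k$.

By Step 1, $\mathcal Q^{\{1\}}$ is induced from a representation of $O(n-1)$ whose types $\kappa$ have $|\kappa|\le2k-2$. If $\mu$ occurs in $\mathcal Q^\emptyset\subseteq\mathcal Q^{\{1\}}$, Frobenius reciprocity shows that $[\mu]$ contains one of these $[\kappa]$. The branching rule gives $\kappa_i\ge\mu_{i+1}$, so $\mu$ is small.

It therefore suffices to prove the claim on the isotypic component of a small type $\mu$.

**Step 3: small types have short resolutions.** Let $M_\mu=\operatorname{Hom}_{O(n)}([\mu],\mathcal A)$, a finitely generated graded $S$-module. We show that its projective dimension is at most $k-2$.

Suppose that $\operatorname{Tor}_p^S(M_\mu,\mathbb C)\ne0$ with $p>0$. Take $\nu$ and $w$ from Proposition A.3, and put $y=y(\mu)$ and $z=y(\nu)$. Both sequences are strictly increasing. Since $\mu'_1+\mu'_2\le n$, we have $|y_1|<y_2<y_3<\cdots$, so $y$ lies in the open fundamental chamber. The length of $w$ is the number of reflecting hyperplanes that separate $z$ from $y$. Thus
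$$
p=\#\{i<j:z_i+z_j<0\}.
$$

Let $t\ge2$ be the largest index at which $w$ changes the sign of $y$. Then $z_1=-y_t$, and $z_j=y_j>y_t$ for $j>t$. Hence $p\le\binom t2$.

Since $\nu$ has at most $k$ rows, $-y_t=z_1\ge n/2-k$. This rearranges to
$$
\mu'_t\ge n-k+t-1\ge t+1 .
$$
So $\mu$ contains a $t\times t$ square below its first row, and smallness gives $t^2\le2k-2$. Therefore
$$p\le\frac{t^2-t}{2}\le k-2 .$$

**Step 4: gluing.** Let $\check C^a=\bigoplus_{|J|=a}S[q_J^{-1}]$, for $0\le a\le k$, be the Čech complex on $q_1,\dots,q_k$. Consider the $\mu$-isotypic part of the double complex $(\check C^\bullet\otimes_S\mathcal K_\bullet)_{\mathbf 2}$, with $\check C^a\otimes\mathcal K_p$ in total degree $a-p$. We compute its total cohomology in two ways.

First, the $\mu$-part of $\mathcal K$ is quasi-isomorphic to $[\mu]\otimes(R\otimes_S\mathcal F_\bullet)$, where $\mathcal F_\bullet$ is a minimal free resolution of $M_\mu$. The complex $\check C^\bullet$ consists of flat modules, and $\check C^\bullet\otimes_SR$ has cohomology only in degree $k$. By Step 3, the total cohomology vanishes in degrees below $k-(k-2)=2$.

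Second, take Koszul homology first. By (4), the resulting page is supported on the column $a=0$ and the row $p=0$. The differential on page $e$ sends $(a,p)$ to $(a+e,p+e-1)$. So the only differentials that can be nonzero are those of the first page along the row $p=0$.

It follows that the total cohomology in degree $-p<0$ is $(H_p)_{\mathbf 2}$, which must vanish. The vanishing in degrees $0$ and $1$ says that
$$
0\longrightarrow(H_0)_{\mathbf 2}\longrightarrow\bigoplus_i\mathcal Q^{\{i\}}\longrightarrow\bigoplus_{i<j}\mathcal Q^{\{i,j\}}
$$
is exact on $\mu$-parts. The last map takes pairwise differences of functions. Its kernel is $\bigcap_i\mathcal Q^{\{i\}}$, which equals $\mathcal Q^\emptyset$ because $k\ge2$. This proves the claim. ∎

### A.3 Proof of Proposition 3.1

The term of a repeated eigenvalue vanishes, so $F_g$ does not depend on the eigenbasis. It is continuous in $(\lambda,V)$. Since $\mathcal L$ is a quotient of the compact space $[0,2]^n\times O(n)$, it is continuous in $L$. It has degree at most $n-1$ in $\lambda$, so $B_n=0$ and its order is at most $n-1$.

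At a matrix with distinct eigenvalues, a perturbation in direction $E$ gives
$$
\dot\lambda_i=v_i^\top Ev_i,\qquad \dot v_i=\sum_{j\ne i}\frac{v_j^\top Ev_i}{\lambda_i-\lambda_j}\,v_j .
$$
Each denominator cancels against a factor of $\prod_{j\neq i}(\lambda_i-\lambda_j)$, so the gradient of $F_g$ is bounded. A segment starting at such a matrix meets the zero set of the discriminant only finitely often. Integrating along segments and using continuity shows that $F_g$ is Lipschitz.

The matrix $vv^\top$ has the simple eigenvalue $1$ and the repeated eigenvalue $0$, so $F_g(vv^\top)=g(v)$. Any function of the form (2), evaluated at $vv^\top$, is a polynomial in $vv^\top$ and $I-vv^\top$. ∎

### A.4 Proof of Proposition 3.2

Let $L$ be symmetric with $Lw=0$, and suppose that its eigenvalues on $w^\perp$ lie within $\min_uw_u^2$ of $1$. Then $I-L=ww^\top+E$ with $\|E\|\le\min_uw_u^2$, so $I-L$ has nonnegative entries. The matrix $D^{1/2}(I-L)D^{1/2}$ has row sums $d_u$. Thus $L$ is the normalized Laplacian of one of the given graphs.

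Write the sum (1) as $f(\lambda,V)$. Fix $V$, a partition of the indices, and an orthogonal matrix $Q$ that is block diagonal for this partition. By hypothesis, $f(\lambda,VQ)=f(\lambda,V)$ for all $\lambda$ near $(1,\dots,1)$ that are constant on blocks. By analyticity, this holds for every $\lambda$ that is constant on blocks. Hence $f$ defines a continuous function of the operator on $w^\perp$. Apply Theorem 3.1 with $n=N-1$. ∎

### A.5 Proof of Theorem 3.3

We apply a second-moment argument to a decomposition in the style of Efron and Stein (1981).

Put $f(V)=F(V\operatorname{diag}(\lambda)V^\top)$. All norms are in $L^2(O(n))$. Arrange the indices in a $b\times s$ array whose rows are the groups of eigenvalues. Let $\Gamma\cong O(s)^b$ mix the eigenvectors within each row, and let $h$ be the average of $f$ over $\Gamma$.

Let $\partial_{ij}$ be the infinitesimal rotation with $\partial_{ij}v_i=v_j$ and $\partial_{ij}v_j=-v_i$. These operators are skew-adjoint. They commute for disjoint pairs, and $[\partial_{ij},\partial_{jl}]=-\partial_{il}$.

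**Step 1: $f$ is close to $h$.** The tangent vectors $\partial_{ij}L=(\lambda_i-\lambda_j)(v_iv_j^\top+v_jv_i^\top)$ are mutually orthogonal. Hence $\sum|\partial_{ij}f|^2\le2K^2\delta^2$ almost everywhere, where the sum is over pairs in a common row.

Since $f$ is even in each $v_i$, we may average over $SO(s)^b$ instead of $\Gamma$. The Laplacian of this group has spectral gap $s-1$. Therefore
$$
\|f-h\|^2\le\frac{2K^2\delta^2}{s-1}.\tag{5}
$$

**Step 2: reduction to one type.** Decompose $f=\sum_\mu f_\mu$ under the left action of $O(n)$. This commutes with the averages and derivatives above. It also preserves the property of being a sum of functions of $k$ eigenvectors. Only types with at most $k$ rows and with $|\mu|$ even occur.

The sum $G$ of the components with $|\mu|\le2k$ is a polynomial of degree at most $2k$ in $V$, even in each $v_i$. So it has degree at most $k$ in the $P_i$. Each $P_i$ is a polynomial filter of $L$ by interpolation, so $G$ is a degree-$k$ SPE.

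It remains to prove that
$$
\|h_\mu\|^2\le2s\,\|f_\mu-h_\mu\|^2\qquad\text{for }|\mu|\ge2k+2.\tag{6}
$$
Indeed, (5), (6) and orthogonality give
$$\|f-G\|^2\le(2s+1)\|f-h\|^2\le5K^2\delta^2 .$$

From now on we drop the subscript $\mu$. By Proposition A.2 and Chebyshev's sum inequality, the Casimir operator $-\sum_{i<j}\partial_{ij}^2$ acts by a scalar
$$\omega\ge(n-k)|\mu|\ge(n-k)(2k+2).$$

**Step 3: a fourth-order inequality.** Let $i\ne i'$ lie in one row. Let $j,l$ lie outside that row, possibly with $j=l$. We claim that
$$
\|\partial_{il}\partial_{ij}h\|^2\le3\|\partial_{i'l}\partial_{ij}h\|^2+\|\partial_{ij}h\|^2.\tag{7}
$$

Put $u_{\alpha\beta}=\partial_{\alpha l}\partial_{\beta j}h$ for $\alpha,\beta\in\{i,i'\}$. By $\Gamma$-invariance, $\|u_{ii'}\|=\|u_{i'i}\|$, and the norm of
$$
\cos^2\theta\;u_{ii}+\cos\theta\sin\theta\,(u_{ii'}+u_{i'i})+\sin^2\theta\;u_{i'i'}
$$
does not depend on $\theta$. Comparing coefficients of $\cos^2\theta\sin^2\theta$ in its square gives
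$$
2\|u_{ii}\|^2=\|u_{ii'}+u_{i'i}\|^2+2\langle u_{ii},u_{i'i'}\rangle .
$$
In the last term, integrate by parts and commute $\partial_{il}$ with $\partial_{i'l}$. Since $\partial_{ii'}h=0$, we have $\partial_{ii'}\partial_{i'j}h=-\partial_{ij}h$. So $\langle u_{ii},u_{i'i'}\rangle$ differs from $\langle u_{i'i},u_{ii'}\rangle$ by $\pm\|\partial_{ij}h\|^2$. Cauchy–Schwarz now gives (7).

**Step 4: moments along a column.** Let $\Omega=-\sum_e\partial_e^2$, where $e$ runs over the pairs in the first column of the array. Permuting within rows gives
$$\langle h,\Omega h\rangle=\frac{\omega}{s^2}\|h\|^2 .$$
Since $\Omega$ commutes with each of these $\partial_e$, we also have $\|\Omega h\|^2=\sum_{e,e'}\|\partial_{e'}\partial_eh\|^2$.

Fix $e$, and let $\bar e'$ be the copy of $e'$ in the second column. The function $\partial_eh$ is invariant under all permutations within rows that fix $e$. There are three cases.

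- If $e'$ is disjoint from $e$, then $\|\partial_{e'}\partial_eh\|^2=\|\partial_{\bar e'}\partial_eh\|^2$.
- If $e'$ is one of the $2(b-2)$ pairs meeting $e$ in one index, then (7) bounds this quantity by $3\|\partial_{\bar e'}\partial_eh\|^2+\|\partial_eh\|^2$.
- If $e'=e$, then two applications of (7), one in each of the two rows, bound it by $9\|\partial_{\bar e}\partial_eh\|^2+4\|\partial_eh\|^2$.

Each $\bar e'$ has $(s-1)^2$ images under the permutations within rows that fix the first column. Different $e'$ have disjoint sets of images. Hence
$$\sum_{e'}\|\partial_{\bar e'}\partial_eh\|^2\le\frac{\omega}{(s-1)^2}\|\partial_eh\|^2,$$
and summing the three cases gives
$$
\|\Omega h\|^2\le\Big(\frac{9\omega}{(s-1)^2}+2b\Big)\langle h,\Omega h\rangle.\tag{8}
$$

**Step 5: counting columns.** Let $E_c$ be the average over the group $O(b)$ that mixes the eigenvectors of column $c$. These are commuting orthogonal projections. So $Z=\sum_{c=1}^s(1-E_c)$ has spectrum in $\{0,\dots,s\}$.

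Since $E_1\Omega=0$, we have $\langle h,\Omega h\rangle\le\|(1-E_1)h\|\,\|\Omega h\|$. With (8) and the symmetry between columns, this gives
$$
\langle h,Zh\rangle\ge\Big(\frac{9s}{(s-1)^2}+\frac{2n}{\omega}\Big)^{-1}\|h\|^2
\ \overset{(a)}{\ge}\ \Big(\frac{11}s+\frac1{k+1}\Big)^{-1}\|h\|^2
\ \overset{(b)}{\ge}\ \Big(k+\frac12\Big)\|h\|^2 .
$$
Here (a) uses $s\ge20$, $n-k\ge s$ and the bound on $\omega$, and (b) uses $s\ge22(k+1)^2$.

Let $\Pi$ be the spectral projection of $Z$ onto eigenvalues greater than $k$. As $Z\le k+s\Pi$, we get $\|\Pi h\|^2\ge\|h\|^2/(2s)$. A function of $k$ eigenvectors is fixed by all but at most $k$ of the $E_c$, so $\Pi f=0$. Thus $\|f-h\|\ge\|\Pi h\|$, which proves (6). ∎

### A.6 Proof of Proposition 3.3

Write $\mathsf C^r$ for first-order logic with counting and $r$ variables. For infinitely many $N$, there are non-isomorphic $N$-vertex graphs $X,X'$ of bounded degree that agree on $\mathsf C^{\Omega(N)}$ (Cai et al., 1992; see Roberson, 2022, for the uncolored construction).

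Obtain $G,G'$ by subdividing every edge once and attaching two leaves to every original vertex. Then $n=\Theta(N)$. This operation is a fixed first-order interpretation, so $G$ and $G'$ agree on $\mathsf C^{c'n}$ for some constant $c'>0$.

**Part (i).** The eigenspace of $L_G$ for the eigenvalue $1$ is $D^{1/2}\ker A_G$. A vector lies in $\ker A_G$ exactly when it vanishes on the original vertices and sums to zero on the neighborhood of each of them.

The supports of size two in this eigenspace are therefore exactly the pairs of twin leaves. These identify the vertices of $X$. Two distinct vertices $u,u'$ are adjacent in $X$ exactly when some support of size three contains a leaf at $u$ and a leaf at $u'$. So $\Pi_1(G)$, up to relabeling, determines $X$ up to isomorphism.

Take
$$
\psi(\theta,\Pi)=\eta(\theta)\,\min_{\sigma}\big\|\Pi-\sigma\,\Pi_1(G)\,\sigma^\top\big\|_F ,
$$
where $\sigma$ runs over permutation matrices. Here $\eta$ is Lipschitz, equals $1$ at $1$, and vanishes at all other eigenvalues of both graphs. The resulting encoding is zero on $G$ and positive on $G'$.

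**Part (ii).** Let $k\le n-2$ and $2k+3\le c'n$. By Theorem 3.1, Step 2 of its proof, and averaging over permutations, the encoding is a limit of equivariant polynomials of degree at most $k$ in powers of $L$. At a node $u$, such a polynomial is a linear combination of sums
$$
\sum\ \prod_{e=1}^k(L^{a_e})_{w_e\,w'_e},
$$
in which each index is either $u$ or one of at most $2k$ summation variables.

By induction on $a$, the entry $(L^a)_{ww'}$ is determined by the $\mathsf C^3$-type of the pair $(w,w')$. So each such sum is determined by the $\mathsf C^{2k+3}$-type of $u$. There is a bijection between the nodes of $G$ and $G'$ that preserves these types. It preserves all the polynomials, and hence their limit. ∎

### A.7 Auxiliary results

**Proposition A.1** (Gleason, 1957). *Let $g$ be a continuous function on the unit sphere of a real Euclidean space of dimension at least $3$. If the sum of $g$ over an orthonormal basis does not depend on the basis, then $g$ is the restriction of a quadratic form.*

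The usual nonnegativity assumption is met by adding a constant.

**Proposition A.2** (Goodman and Wallach, 2009; Proctor, 1994).

*(i) The types in polynomials of degree $r$ in $k$ vectors have at most $k$ rows and at most $r$ boxes.*

*(ii) The matrix coefficients of $[\mu]$ are restrictions of homogeneous polynomials of degree $|\mu|$. The Casimir operator acts on them by $\sum_i\mu_i(\mu_i+n-2i)$.*

*(iii) If the restriction of $[\mu]$ to $O(n-1)$ contains $[\kappa]$, then $\mu_i\ge\kappa_i\ge\mu_{i+1}$ for all $i$.*

**Proposition A.3** (Sam, Snowden and Weyman, 2013, Section 4). *For a partition $\nu$, put $y(\nu)_j=n/2+j-1-\nu'_j$. Let $W$ be the Coxeter group of type $D_\infty$. It acts on sequences, and its generators are the adjacent transpositions and the map $(y_1,y_2,y_3,\dots)\mapsto(-y_2,-y_1,y_3,\dots)$.*

*With $S$ and $M_\mu$ as in Section A.2, $\operatorname{Tor}^S_p(M_\mu,\mathbb C)$ is the direct sum of the Schur modules $\mathbf S_\nu(\mathbb C^k)$ over the partitions $\nu$ such that $y(\nu)=w\,y(\mu)$ for some $w\in W$ of length $p$. In particular, only $\nu$ with at most $k$ rows contribute.*
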